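# Multi-Modal Density Control of Noise-Free Linear Systems under Hard and Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact steering between two Gaussian mixtures for a controllable, noise-free, discrete-time linear system. The constraints must hold with probability at least $1-\delta$, where $\delta=0$ is allowed, and we optimize over all randomized policies. For convex Lipschitz constraints, the best achievable constraint level equals the value of a finite-dimensional geometric problem up to an additive margin. With $K$ components, this margin is an absolute constant times the sum of the largest pairwise covariance steering level and $\sqrt{\log K}$ standard deviations. It has no dimensional factor and does not depend on $\delta$, the means or the weights. A margin of the size of one component covers nonconvex Lipschitz constraints such as obstacles. For a norm bound on the inputs, the best level is $H\sqrt{2\log(1/\delta)}$ up to a term that is bounded uniformly in $\delta$. Here $H$ is the Hausdorff distance between the unions of the centered covariance ellipsoids of the uncontrolled and the desired terminal mixtures. In particular, exact steering under some finite input bound is possible if and only if these two unions coincide.

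## I. Introduction

This paper concerns the steering of a noise-free linear system from one Gaussian mixture model (GMM) to another when individual trajectories must respect input and state limits. Balci and Bakolas [1] steer GMMs by a randomized choice among affine control laws and impose their constraints in expectation. They name chance constraints, including obstacle avoidance, as an open direction. The distinction matters in their own application, since a bound on the mean-square thrust of a swarm does not keep any given drone from saturating.

There are two difficulties. An affine law applied to a Gaussian state produces an input that is either constant or unbounded, so nonlinear policies must be considered. Moreover, small risks are decided in the tails, where components with different covariances cross one another and cannot be treated in fixed pairs.

Our approach starts from the dual problem, which ranges over arbitrary sets of initial and terminal states. We show that centered balls and single points suffice, at the price of a margin that does not grow as the risk tends to zero.

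***Literature Review:*** The linear program of [1] builds on component-wise optimal transport between GMMs [2], [3], and a Markovian version of its policy appears in [4]. Chance constraints have been handled with affine laws in covariance steering [5] and in steering a mixture to one Gaussian [6]. Saturated feedback enforces hard input bounds in [7], where only terminal moments are controlled. These are design methods within chosen policy classes.

The underlying coupling problem is due to Strassen [8]. It has been solved for two Gaussians with a common covariance [9] and for univariate Gaussians [10], and its asymptotics for product measures are studied in [11]. A dimension-free bound on the $\infty$-Wasserstein distance $W_\infty$ is known for log-Lipschitz perturbations of a strongly log-concave law [12]. None of these results covers mixtures with unequal covariances.

Several of our tools are borrowed. The combination of Gaussian isoperimetry [13] with a shift inequality [14] comes from small-ball theory [15]. We use the Föllmer drift [16], and the idea of proving Gaussian inequalities by modifying a Brownian drift is due to Borell [17] and Lehec [18]. The score that we assign to a point is the first-order reliability approximation of [19].

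***Main Contributions:*** All results are for controllable noise-free systems.

First, we determine the optimal constraint level over all policies, for every risk $\delta\in[0,1)$, up to an explicit margin. Theorem 1 treats Lipschitz constraints. Theorem 2, the main result, gives a dimension-free margin for convex ones.

Second, for norm constraints we find the exact coefficient of $\sqrt{2\log(1/\delta)}$ in the optimal level (Theorem 3). This gives a necessary and sufficient condition for exact steering with bounded inputs (Corollary 1). It also shows that $W_\infty$ between two GMMs is either infinite or bounded, with an absolute constant, in terms of their pairwise $W_2$ distances, largest variance and smallest weight.

Third, we construct a policy that attains the coarser margin of Theorem 1, up to a constant factor and a prescribed increase in risk. For nondegenerate data, we give a smooth deterministic bounded controller whenever any bounded one exists. Deciding existence for such data is coNP-hard, but takes polynomial time for a fixed number of components.

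***Organization of the Paper:*** Section II formulates the problems. Section III introduces the finite-dimensional problem, and Section IV proves the dimension-free bound. Section V treats norm constraints and bounded inputs. Section VI gives solution procedures, Section VII gives examples, and Section VIII concludes.

## II. Problem Formulation

**Notation:** The Euclidean norm is $|\cdot|$, and $\mathbb B$ is its closed unit ball in $\mathbb R^n$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, $G$ for a vector with law $\gamma$, and $F$ for the scalar standard normal distribution function. The letter $C$ denotes absolute constants that may change from line to line.

**Preliminaries:** If $\mathcal A$ is closed and $\gamma(\mathcal A)\ge F(\theta)$, then for $s\ge0$ and $h\in\mathbb R^n$ we have [13], [14]
$$\gamma(\mathcal A+s\mathbb B)\ge F(\theta+s),\qquad \gamma(\mathcal A+h)\ge F(\theta-|h|).\tag{1}$$
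We also use the following elementary bounds for $s,y\ge0$:
$$e^{-(s+2)^2/2}\le F(-s)\le e^{-s^2/2},\qquad F(-s-y)\le e^{-y^2/2}F(-s).\tag{2}$$

Let $P,P'$ be probability measures on Polish spaces and let $\mathcal O$ be an open subset of the product. Strassen's theorem [8], [20, Thm. 1.27] states that the minimum of $\pi(\mathcal O)$ over couplings $\pi$ of $P$ and $P'$ equals
$$\sup\{P(\mathcal A)+P'(\mathcal B)-1:\ \mathcal A,\mathcal B\text{ compact},\ \mathcal A\times\mathcal B\subset\mathcal O\}.\tag{3}$$

Finally, let $\mathcal A$ be compact with $\gamma(\mathcal A)=e^{-a}>0$. Let $(X_\tau)_{\tau\in[0,1]}$ be standard Brownian motion conditioned on $X_1\in\mathcal A$, with filtration $(\mathcal F_\tau)$. Its Föllmer drift [16], [18] is
$$\alpha_\tau=\mathbb E[X_1-X_\tau\mid\mathcal F_\tau]/(1-\tau).$$
This is a continuous martingale on $[0,1)$, the process $W_\tau=X_\tau-\int_0^\tau\alpha$ is a Brownian motion, and
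$$\mathbb E\int_0^1|\alpha|^2=2a,\qquad \int_0^1\alpha\cdot dW+\frac12\int_0^1|\alpha|^2=a\quad\text{a.s.}\tag{4}$$
The last identity is Girsanov's formula for the density $e^a$ of the conditioned law.

**Problem Setup:** Consider the system
$$x_{k+1}=A_kx_k+B_ku_k,\qquad k=0,\dots,N-1,$$
with $x_k\in\mathbb R^n$. With $U=(u_0,\dots,u_{N-1})$, write $x_N=\Phi x_0+\mathbf B_NU$. A trajectory is determined by $\xi=(x_0,U)$. Since there is no process noise, a *policy* is any conditional law of $U$ given $x_0$.

The initial and desired distributions are
$$\rho_0=\sum_{i=1}^rp_i\,\mathcal N(\mu_i^0,\Sigma_i^0),\qquad \rho_d=\sum_{j=1}^tq_j\,\mathcal N(\mu_j^d,\Sigma_j^d).$$
The weights are positive and the covariances may be singular. Put $K=r+t$, $S_i=(\Sigma_i^0)^{1/2}$ and $S_j'=(\Sigma_j^d)^{1/2}$.

**Assumption 1.** The matrix $\mathbf B_N$ has rank $n$.

**Assumption 2.** The constraint has the form $c(\xi)\le R$, where $c\ge0$ and $|c(\xi)-c(\xi')|\le\|\xi-\xi'\|_c$ for a seminorm $\|\cdot\|_c$. For all $x,y$, the following minimum is attained:
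$$g(x,y)=\min\{c(x,U):\Phi x+\mathbf B_NU=y\}.$$

Both assumptions hold throughout. We call $c$ a *norm constraint* if $c(\xi)=\|M\xi-\bar c\|$ for some norm, matrix $M$ and vector $\bar c$, and then take $\|\xi\|_c=\|M\xi\|$. Examples are $\max_k|u_k|$ and the square roots of the total cost and of the largest step cost in [1]. Obstacles can be included by taking the maximum of an input norm and the shortfalls from a nominal clearance.

**Problem 1** (Chance- and Hard-Constrained GMM Steering). Given $\delta\in[0,1)$, find the infimum $R^\star(\delta)\in[0,\infty]$ of the levels $R$ for which some policy steers $x_0\sim\rho_0$ to $x_N\sim\rho_d$ with $\mathbb P(c(\xi)>R)\le\delta$.

**Problem 2** (Steering with Saturated Inputs). Given a norm on the inputs and $R\ge0$, find the infimum $E^\star(R)$ of the total variation distance between the law of $x_N$ and $\rho_d$, over policies with $\|U\|\le R$ almost surely.

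We work in standardized coordinates, and set
$$g_{ij}(z,z')=g(\mu_i^0+S_iz,\ \mu_j^d+S_j'z').$$
Let $g^0$ be defined like $g$ with $\|\cdot\|_c$ in place of $c$, and put $g^0_{ij}(z,z')=g^0(S_iz,S_j'z')$. Each $g_{ij}^0$ is a seminorm, and linearity of the dynamics gives
$$|g_{ij}(h+z,h'+z')-g_{ij}(h,h')|\le g^0_{ij}(z,z').\tag{5}$$
If $c$ is convex, so is $g_{ij}$. Our margins involve three scales:
$$\begin{aligned}\sigma&=\max_{i,j}\ \max_{|z|\le1}\ \max\{g_{ij}^0(z,0),\,g_{ij}^0(0,z)\},\\ \omega&=\max_{i,j}\ \max\{\mathbb E g_{ij}^0(G,0),\,\mathbb E g_{ij}^0(0,G)\},\\ b&=\max_{i,j}\ \min_{O^{\mathrm T}O=I}\mathbb E g_{ij}^0(G,OG).\end{aligned}$$
Thus $\sigma$ measures one standard deviation in the worst direction, and $g_{ij}$ is $\sigma$-Lipschitz in each argument. The scale $\omega$ measures the size of a whole component, while $b$ measures the effort needed to steer one covariance to another.

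**Remark 1.** For $x_1=x_0+u_0$ and $c=|u_0|$, the number $\sigma^2$ is the largest eigenvalue of any covariance, and $\omega$ can be of order $\sigma\sqrt n$. In contrast, $b$ is at most the largest $W_2$ distance between centered components. More generally, if $c^2$ is the quadratic cost of [1], then $b^2$ is at most the largest of its pairwise covariance steering costs $J^\star_{\rm cov}$.

## III. Reduction to a Finite-Dimensional Problem

A *family* assigns a closed set $\mathcal A_i\subset\mathbb R^n$ to each initial component and a closed set $\mathcal B_j\subset\mathbb R^n$ to each desired one. Its *separation* and its *excess* are, respectively,
$$\min_{i,j}\ \inf_{\mathcal A_i\times\mathcal B_j}g_{ij},\qquad\sum_ip_i\gamma(\mathcal A_i)+\sum_jq_j\gamma(\mathcal B_j)-1.$$

**Lemma 1.** *$R^\star(\delta)$ is the supremum of the separations of families with excess greater than $\delta$. The sets may be taken compact.*

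*Proof.* Represent the initial state as $\mu_i^0+S_iz$ with $(i,z)\sim p\otimes\gamma$, and represent the terminal state by $(j,z')\sim q\otimes\gamma$ in the same way. Any steering policy gives a coupling of these variables, by sampling them conditionally on $x_0$ and $x_N$. The event $\{z\in\mathcal A_i,\ z'\in\mathcal B_j\}$ has probability at least the excess. On this event, $c$ is at least the separation. Hence $R^\star(\delta)$ is at least the supremum.

Conversely, let $R$ exceed the supremum over compact families. By (3), some coupling satisfies $\mathbb P(g_{ij}(z,z')>R)\le\delta$. Sample the terminal state from this coupling given $x_0$, and apply a measurable choice of inputs attaining $g$. ∎

**Definition 1.** A *test set* is one of the following:

- a ball $s\mathbb B$ with $s\ge0$, whose *score* is $F(s)$;
- a point $\{h\}$, whose score is $F(-|h|)$;
- the empty set, whose score is $0$.

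A *test* is a family of test sets. Its *value* is defined like the excess, with scores in place of Gaussian measures. We put
$$\widehat R(\delta)=\sup\{\text{separations of tests with value greater than }\delta\}.\tag{6}$$

Problem (6) involves at most $Kn$ real parameters and deterministic trajectory optimization, with no multivariate integration. By (1), every test set $\mathcal A$ and every closed set $\mathcal T$ with $\gamma(\mathcal T)\ge1/2$ satisfy
$$\gamma(\mathcal A+\mathcal T)\ge\operatorname{score}(\mathcal A).\tag{7}$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\delta\in[0,1)$,*
$$\widehat R(\delta)-4\omega\le R^\star(\delta)\le\widehat R(\delta)+4\omega.$$

*Proof.* Let $\mathcal T_i=\{z:g^0(S_iz,0)\le2\omega\}$, and define $\mathcal T_j'$ in the same way for the desired components. These sets are symmetric and, by Markov's inequality, have measure greater than $1/2$. By (5), adding them to the sets of a family lowers its separation by at most $4\omega$. The lower bound follows from (7) and Lemma 1.

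For the upper bound, it suffices to show that for each compact $\mathcal A_i$ the set $\mathcal A_i+\mathcal T_i$ contains a test set of score at least $\gamma(\mathcal A_i)$. The desired components are treated identically. If $\gamma(\mathcal A_i)=0$, take the empty set. Otherwise write $\gamma(\mathcal A_i)=F(\theta)$.

If $\theta\ge0$ and $|h|\le\theta$, then $\gamma(h+\mathcal T_i)>F(-\theta)$, so $h+\mathcal T_i$ meets $\mathcal A_i$. The ball $\theta\mathbb B$ therefore works. If $\theta<0$, then $\gamma(\mathcal T_i+|\theta|\mathbb B)>F(-\theta)$, so this set meets $\mathcal A_i$. This gives a point $h\in\mathcal A_i+\mathcal T_i$ with $|h|\le|\theta|$. ∎

## IV. Dimension-Free Error Bounds for Convex Constraints

The margin in Theorem 1 pays for removing the entire fluctuation of the initial state and creating a new one. For convex constraints, the fluctuation can instead be carried along. Put
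$$T=4\sqrt{\log K},\qquad\varepsilon=b+\sigma T,$$
so that $T>3$ and $e^{-T^2/2}=K^{-8}$.

The main step is to replace an arbitrary rare set by a single point. A rare set may consist of exponentially many distant pieces, so selecting one piece would lose a factor that depends on the dimension. We use the time average of its Föllmer drift instead.

**Lemma 2.** *Let $c$ be convex, and fix an initial component $i$ and a set $J$ of desired components. Let $s\ge5$ and $s_j\ge0$. Suppose that compact sets $\mathcal A,\mathcal B_j$ satisfy*
$$\gamma(\mathcal A)\ge F(-s),\qquad\gamma(\mathcal B_j)\ge F(s_j),\qquad g_{ij}\ge R\ \text{ on }\mathcal A\times\mathcal B_j\quad(j\in J).$$
*Then there is $h\in s\mathbb B$ such that*
$$g_{ij}(h,h')\ge R-C\varepsilon\quad\text{whenever } j\in J\text{ and }|h'|^2-|h|^2\le s_j^2-s^2.$$

*Proof.* The claim is trivial if $J$ is empty or $\sigma=0$, so assume otherwise. Rotate the coordinates of each desired component so that the minimum defining $b$ for the pair $(i,j)$ is attained at $O=I$. Define the seminorm
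$$\psi(z)=\max_{j\in J}g^0_{ij}(z,z).$$
Each term is $2\sigma$-Lipschitz and has Gaussian mean at most $b$. Gaussian concentration therefore gives
$$\mathbb E\psi(G)\le b+2\sigma\sqrt{2\log K}\le\varepsilon.$$

Let $\mathcal A^+=\mathcal A+5\mathbb B$ and $\mathcal B_j^+=\mathcal B_j+T\mathbb B$, and write $\gamma(\mathcal A^+)=e^{-a}$. By (1), (2) and (5),
$$\sqrt{2a}\le s-3,\qquad 1-\gamma(\mathcal B_j^+)\le e^{-(s_j+T)^2/2},\qquad g_{ij}\ge R-3\varepsilon\ \text{ on }\mathcal A^+\times\mathcal B_j^+.\tag{8}$$
Let $X,W,\alpha$ be the processes in (4) for the set $\mathcal A^+$. Put $\bar\alpha=\int_0^1\alpha$, so that $X_1=W_1+\bar\alpha$.

*Step 1: The drift is nearly constant in the seminorm $\psi$.* The bridge $\beta_\tau=X_\tau-\tau X_1$ is unaffected by conditioning on $X_1$, so $\beta_\tau\sim\mathcal N(0,\tau(1-\tau)I)$. We have
$$\frac{X_1-X_\tau}{1-\tau}=\frac{X_\tau}{\tau}-\frac{\beta_\tau}{\tau(1-\tau)}.$$
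Taking conditional expectations and using $X_\tau/\tau=X_1+\beta_\tau/\tau$ gives
$$\alpha_\tau-\bar\alpha=W_1+\frac{\beta_\tau}{\tau}-\frac{\mathbb E[\beta_\tau\mid\mathcal F_\tau]}{\tau(1-\tau)}.$$
By Jensen's inequality,
$$\mathbb E\psi(\alpha_\tau-\bar\alpha)\le\frac{3\varepsilon}{\sqrt{\tau(1-\tau)}}.\tag{9}$$

For $l\in\mathbb Z$, let $\tau_l=2^l/(1+2^l)$. Then $\tau_l(1-\tau_l)\ge2^{-|l|-2}$ and $\tau_{l+1}-\tau_l\le2^{-|l|}$. On $[\tau_l,\tau_{l+1}]$, the process $\psi(\alpha_\tau-\alpha_{\tau_l})$ is a nonnegative submartingale. By (9), its terminal mean and the mean of $\psi(\alpha_{\tau_l}-\bar\alpha)$ are both at most $C\varepsilon2^{|l|/2}$. The inequalities of Doob and Markov yield
$$\mathbb P\Big(\sup_{\tau\in[\tau_l,\tau_{l+1}]}\psi(\alpha_\tau-\bar\alpha)>y\Big)\le C\varepsilon2^{|l|/2}/y.$$
Take $y=C_0\varepsilon2^{3|l|/4}$, with an absolute constant $C_0$ so large that these probabilities sum to at most $1/4$. Let $f(\tau)$ equal this threshold on $[\tau_l,\tau_{l+1})$. The function $f$ is deterministic, and $\int_0^1f\le C_1\varepsilon$ for an absolute constant $C_1$.

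The stochastic integral in (4) has mean zero and variance $2a$. By Chebyshev's inequality, with probability at least $8/9$,
$$\int_0^1|\alpha|^2\le2a+6\sqrt{2a}\le s^2.$$
Also $\psi(W_1)\le8\varepsilon$ with probability at least $7/8$. Hence the following event $\mathcal G$ has probability greater than $1/2$:
$$\int_0^1|\alpha|^2\le s^2,\qquad\psi(W_1)\le8\varepsilon,\qquad\psi(\alpha_\tau-\bar\alpha)\le f(\tau)\ \text{ for all }\tau\in(0,1).$$

*Step 2: An adapted drift for each desired component.* Put $R'=R-(C_1+12)\varepsilon$. Suppose, for a contradiction, that every $h\in s\mathbb B$ admits $j\in J$ and $h'$ with
$$|h'|^2-|h|^2\le s_j^2-s^2,\qquad g_{ij}(h,h')<R'.\tag{10}$$
For each $j\in J$, let $v^j_\tau$ be the point of least norm in the closed convex set
$$\{v:\ g_{ij}(\alpha_\tau,v)\le R'+f(\tau)\},\tag{11}$$
or zero if that set is empty. This is a Borel function of $(\tau,\alpha_\tau)$. Switch $v^j$ off as soon as its accumulated energy would exceed $s_j^2$. The resulting process is adapted and satisfies $\int_0^1|v^j|^2\le s_j^2$. Put $Y^j=W_1+\int_0^1v^j$.

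Fix an outcome in $\mathcal G$. Since $|\bar\alpha|\le s$, we may take $j,h'$ from (10) with $h=\bar\alpha$. By (5), the vector $\tilde v_\tau=h'+\alpha_\tau-\bar\alpha$ belongs to (11) for every $\tau$. Moreover,
$$\int_0^1|\tilde v|^2=|h'|^2+\int_0^1|\alpha|^2-|\bar\alpha|^2\le s_j^2.$$
The process $\tilde v$ is not adapted and serves only as a pathwise comparison. By minimality $|v_\tau^j|\le|\tilde v_\tau|$, so $v^j$ is not switched off on this outcome. Convexity and (5) now give
$$g_{ij}(X_1,Y^j)\le\psi(W_1)+\int_0^1g_{ij}(\alpha_\tau,v_\tau^j)\,d\tau\le R-4\varepsilon.$$
Since $X_1\in\mathcal A^+$, it follows from (8) that $Y^j\notin\mathcal B_j^+$. Thus
$$\sum_{j\in J}\mathbb P(Y^j\notin\mathcal B_j^+)\ge\mathbb P(\mathcal G)>1/2.\tag{12}$$

*Step 3: These drifts have too little energy for (12).* Let $Z_j=\int_0^1v^j\cdot dW$. Its quadratic variation is at most $s_j^2$, so $\mathbb P(Z_j>Ts_j)\le e^{-T^2/2}$. By Girsanov's theorem,
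$$1-\gamma(\mathcal B_j^+)=\mathbb E\Big[\mathbf 1\{Y^j\notin\mathcal B_j^+\}\exp\Big(-Z_j-\tfrac12\int_0^1|v^j|^2\Big)\Big].$$
Together with (8), this gives
$$\mathbb P(Y^j\notin\mathcal B_j^+)\le e^{-T^2/2}+e^{Ts_j+s_j^2/2}\,e^{-(s_j+T)^2/2}=2K^{-8}.$$
The sum over $j$ is at most $2K^{-7}<1/2$, contradicting (12). ∎

**Theorem 2.** *Under Assumptions 1 and 2, let $c$ be convex. There is an absolute constant $C$ such that, for every $\delta\in[0,1)$,*
$$\widehat R(\delta)-8\sigma\sqrt{\log K}\ \le\ R^\star(\delta)\ \le\ \widehat R(\delta)+C\big(b+\sigma\sqrt{\log K}\big).$$

*Proof.* *Lower bound.* Take a test with separation $R$ and value greater than $\delta$. Every nonempty product $\mathcal A_i\times\mathcal B_j$ is compact and convex. The optimality condition for minimizing $g_{ij}$ over it provides a subgradient $(a_{ij},a_{ij}')$, with $|a_{ij}|,|a'_{ij}|\le\sigma$, such that
$$g_{ij}(h+z,h'+z')\ge R+a_{ij}\cdot z+a_{ij}'\cdot z'$$
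for all $(h,h')\in\mathcal A_i\times\mathcal B_j$ and all $z,z'$.

Add to $\mathcal A_i$ the set of all $z$ with $a_{ij}\cdot z\ge-\sigma T$ for every such $j$. This set has measure at least $1-K^{-7}\ge1/2$. Enlarge each $\mathcal B_j$ in the same way. By (7), the resulting family has excess greater than $\delta$, and its separation is at least $R-2\sigma T$. Lemma 1 gives the lower bound.

*Upper bound.* Take a compact family with separation $R$ and excess greater than $\delta$. We construct a test whose value is at least this excess and whose separation is at least $R-C\varepsilon$.

Write $\gamma(\mathcal A_i)=F(\theta_i)$ and $\gamma(\mathcal B_j)=F(\theta_j')$, allowing the value $-\infty$. Call a component *central* if its parameter $\theta$ is at least $-4T$, and *remote* otherwise. To begin with, give each central component the ball of radius $\theta+5T$, and each remote component the empty set.

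These balls are separated. Let $h,h'$ lie in the balls of $i$ and $j$, and let $O$ attain the minimum defining $b$ for this pair. By (1), each of the events
$$h+G\in\mathcal A_i+6T\mathbb B,\qquad h'+OG\in\mathcal B_j+6T\mathbb B$$
has probability at least $F(T)>3/4$. The event $g^0_{ij}(G,OG)\le2b$ has probability at least $1/2$. The three events therefore intersect, and (5) gives
$$g_{ij}(h,h')\ge R-12\sigma T-2b.\tag{13}$$

It remains to recover the mass of the remote components. Let $w$ be the largest contribution, $p_i\gamma(\mathcal A_i)$ or $q_j\gamma(\mathcal B_j)$, of a remote component, with $w=0$ if there is none. Define the *deficit* of a central component as its weight times $F(-\theta)$. By (2), considering the two signs of $\theta$ separately,
$$F(-\theta-5T)\le\tfrac12F(-\theta),\qquad e^{-(\theta+5T)^2/2}\le F(-\theta)\qquad(\theta\ge-4T).\tag{14}$$
Each ball thus gains at least half of its component's deficit, while the empty sets lose at most $Kw$ in total. We are done if $w=0$ or if some deficit is at least $2Kw$.

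Suppose instead that $w>0$ and all deficits are below $2Kw$. The two mixtures play symmetric roles here and in Lemma 2, so assume that $w$ is attained by an initial component $i$. Put $s=-\theta_i-2T>5$, and put $s_j=\theta_j'+5T$ for each central desired component $j$. Apply Lemma 2 to the sets $\mathcal A_i+2T\mathbb B$ and $\mathcal B_j+5T\mathbb B$, on whose products $g_{ij}\ge R-7\sigma T$. This gives a point $h$ with $|h|\le s$.

Give component $i$ the test set $\{h\}$. For central $j$, let
$$\lambda_j=s_j^2-s^2+|h|^2\le s_j^2.$$
Shrink its ball to radius $\sqrt{\lambda_j}$, or make it empty if $\lambda_j<0$. By (13) and Lemma 2, the resulting test has separation at least $R-C\varepsilon$.

The point contributes $V=p_iF(-|h|)$ to the value. Using (2), $|h|\le s$ and $T\ge2$, we obtain
$$w\le w\,e^{(s^2-|h|^2)/2}\le p_i\,e^{-(|h|+2T)^2/2}\le K^{-8}V.$$
So each remote component loses at most $K^{-8}V$ of its original contribution. Whatever the sign of $\lambda_j$, a central desired component loses at most
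$$q_je^{-\lambda_j/2}\le q_jF(-\theta_j')\,e^{(s^2-|h|^2)/2}\le2K^{-7}V,$$
by (14) and the bound on its deficit. Central initial components lose nothing. The total loss is at most $2K^{-6}V<V$, so the value of the test is at least the original excess. Lemma 1 completes the proof. ∎

## V. Norm Constraints and Bounded Inputs

**Definition 2.** The *covariance envelopes* of the two mixtures are the unions of their centered covariance ellipsoids,
$$\mathcal E_0=\bigcup_iS_i\mathbb B,\qquad\mathcal E_d=\bigcup_jS_j'\mathbb B.$$
Their *steering distance* is
$$H=\max\Big\{\max_{x\in\mathcal E_0}\min_{y\in\mathcal E_d}g^0(x,y),\ \max_{y\in\mathcal E_d}\min_{x\in\mathcal E_0}g^0(x,y)\Big\}.$$

The envelopes are generally nonconvex. Both contain the origin, so $H\le\sigma$. Let $p_*$ be the smallest weight in either mixture, and let $d=\max_{i,j}g(\mu_i^0,\mu_j^d)$.

**Theorem 3.** *Under Assumption 1, let $c$ be a norm constraint. For an absolute constant $C$, put*
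$$\Delta=d+C\big(b+\sigma\sqrt{\log(2/p_*)}\big).$$
*Then, for all $\delta\in(0,1)$,*
$$\big|R^\star(\delta)-H\sqrt{2\log(1/\delta)}\big|\le\Delta.$$
*Moreover, $R^\star(0)\le\Delta$ if $H=0$, and $R^\star(0)=\infty$ otherwise.*

*Proof.* Put $s_\delta=\sqrt{2\log(1/\delta)}$ and $y=\sqrt{2\log(2/p_*)}$, with the conventions $s_0=\infty$ and $0\cdot\infty=0$. Since $K\le2/p_*$, by Theorem 2 it suffices to show that
$$Hs_\delta-d-2\sigma(y+1)\le\widehat R(\delta)\le Hs_\delta+d+2\sigma y.\tag{15}$$
For a norm constraint, the triangle inequality gives $|g_{ij}-g^0_{ij}|\le d$ everywhere.

*Lower bound.* By symmetry, assume that $H$ is attained at $S_ih_0\in\mathcal E_0$ with $|h_0|\le1$. For $s\ge0$, give component $i$ the point $sh_0$, the other initial components the empty set, and every desired component the ball $(s+y)\mathbb B$. By homogeneity, the separation is at least $Hs-\sigma y-d$. By (2), the value is at least
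$$p_*F(-s)-F(-s-y)\ge\tfrac12p_*F(-s)>e^{-(s+2+y)^2/2}.$$
For $\delta>0$, take $s=s_\delta-2-y$. If this number is negative, the bound already follows from $\widehat R\ge0$ and $H\le\sigma$. For $\delta=0$, let $s\to\infty$.

*Upper bound.* Take a test with value greater than $\delta$. If both mixtures have a test set that meets $y\mathbb B$, the separation is at most $d+2\sigma y$. We may therefore assume, by symmetry, that all nonempty initial test sets are points of norm greater than $y$. At least one exists, because the value is positive.

Let $h$ be such a point of least norm $s$, belonging to component $i$. The value is at most $F(-s)$, so $s<s_\delta$. By the definition of $H$, there are $j$ and $h_0'\in\mathbb B$ with $g^0_{ij}(h,sh_0')\le Hs$. Then $h'=(s-y)h_0'$ satisfies
$$g_{ij}(h,h')\le Hs+\sigma y+d.$$
If $h'\notin\mathcal B_j$, the score of $\mathcal B_j$ is at most $F(s-y)$. The value is then at most $F(-s)-p_*F(y-s)$, which is negative by (2). Hence $h'\in\mathcal B_j$, which proves (15). ∎

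**Corollary 1.** *Under Assumption 1, a policy that steers $\rho_0$ exactly to $\rho_d$ with inputs almost surely bounded by some constant exists if and only if*
$$\Phi\,\mathcal E_0=\mathcal E_d.\tag{16}$$
*Let $c=\|U\|$ for any norm. If (16) holds, every bound $R>\Delta$ suffices. If it fails, then for $R>\Delta$ the value of Problem 2 satisfies*
$$e^{-(R+\Delta)^2/(2H^2)}\le E^\star(R)\le e^{-(R-\Delta)^2/(2H^2)}.$$

*Proof.* For $c=\|U\|$, the function $g^0(x,y)$ is a norm of $y-\Phi x$. So $H$ is the Hausdorff distance, in that norm, between the compact sets $\Phi\mathcal E_0$ and $\mathcal E_d$. The first two claims follow from Theorem 3.

If $R>R^\star(\delta)$, take an exact policy of risk at most $\delta$ and replace $U$ by zero whenever $\|U\|>R$. This shows that $E^\star(R)\le\delta$. Conversely, suppose that $E^\star(R)<\delta$. Couple the terminal state of a bounded policy of error below $\delta$ maximally with a sample from $\rho_d$, and redirect the trajectory whenever the two differ. This shows that $R^\star(\delta)\le R$. Theorem 3 now gives both estimates. ∎

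Taking $x_1=x_0+u_0$ and $c=|u_0|$, for which $R^\star(0)=W_\infty$, and using Remark 1, we obtain the following.

**Corollary 2.** *For two GMMs on $\mathbb R^n$, $W_\infty(\rho_0,\rho_d)$ is finite if and only if $\mathcal E_0=\mathcal E_d$. In that case, with $\sigma^2$ the largest eigenvalue of any component covariance,*
$$W_\infty(\rho_0,\rho_d)\le C\Big(\max_{i,j}W_2\big(\mathcal N(\mu_i^0,\Sigma_i^0),\mathcal N(\mu_j^d,\Sigma_j^d)\big)+\sigma\sqrt{\log(2/p_*)}\Big).$$

**Remark 2.** Under the policies of [1], the input on each branch $(i,j)$ is Gaussian. It is bounded only if it is constant, which forces $\Phi\Sigma_i^0\Phi^{\mathrm T}=\Sigma_j^d$. That class therefore requires each covariance matrix to carry the same total weight in the uncontrolled and the desired terminal mixtures. Condition (16) ignores the weights and every ellipsoid that is covered by the others.

**Remark 3.** Almost-sure constraints on the individual pairs $(x_k,u_k)$ can be met by randomized state feedback whenever they can be met at all. Drawing $u_k$ from its conditional law given $x_k$ preserves the law of every such pair, by induction on $k$.

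## VI. Solution Procedures

Theorem 2 obtains its policy by duality and does not give an efficient algorithm. This section gives two explicit policies and settles the complexity of checking (16).

### A. A Matching Policy

Fix $R>R^\star(\delta)$, $\eta\in(0,1/2]$ and an integer $L\ge K/\eta^3$. The following policy is a minibatch coupling in the sense of [21].

1. Insert $x_0$ at a uniformly random position in a list of $L-1$ independent samples from $\rho_0$. Independently draw $L$ samples from $\rho_d$.
2. Without using the position of $x_0$, find a perfect matching of the two lists that maximizes the number of pairs with $g\le R+24\omega$.
3. Steer $x_0$ to its partner with inputs attaining $g$.

The policy requires $L^2$ evaluations of $g$ and one assignment problem. For convex $c$, each evaluation is a convex program.

**Proposition 1.** *Under Assumptions 1 and 2, this policy gives $x_N\sim\rho_d$ exactly, and $\mathbb P(c>R+24\omega)\le\delta+4\eta$.*

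*Proof.* The position of $x_0$ is independent of both lists. Its partner is thus a uniformly chosen member of the second list and has law $\rho_d$. For the same reason, the risk equals the expected fraction of matched pairs with $g>R+24\omega$.

Let $F(-s)=\eta$. For component $i$, choose a maximal subset of $s\mathbb B$ with pairwise distances greater than $4\omega$ in the seminorm $z\mapsto g^0(S_iz,0)$. The corresponding translates of the set $\mathcal T_i$ from Theorem 1 are disjoint, and each has measure at least $\eta$. There are therefore at most $1/\eta$ of them. Hence $s\mathbb B+\mathcal T_i$, whose measure is at least $1-\eta$, splits into at most $1/\eta$ cells of diameter at most $12\omega$. Do the same for every component of both mixtures.

Take a coupling with $\mathbb P(g>R)\le\delta$. By (5), it puts mass at least $1-\delta-2\eta$ on pairs of cells throughout which $g\le R+24\omega$. For each list, the expected $\ell_1$ error of the empirical cell frequencies is at most $\sqrt{K/(\eta L)}\le\eta$. Scale down the masses on these pairs to fit the empirical frequencies, and spread them uniformly over the samples. This gives a fractional matching of admissible pairs with expected size at least $(1-\delta-4\eta)L$. Integrality of bipartite matching completes the proof. ∎

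### B. A Smooth Deterministic Bounded Controller

The next construction combines Moser's flow [22] with Bogovskii's solution of the divergence equation [23].

**Proposition 2.** *Under Assumption 1, suppose that (16) holds, $\Phi$ is invertible and all covariances are positive definite. Then a smooth bounded function $U=U(x_0)$ steers $\rho_0$ exactly to $\rho_d$.*

*Proof.* Implied constants in this proof may depend on the data. Let $\nu_0$ and $\nu_1$ be the densities of $\Phi x_0$ and $\rho_d$. Condition (16) says that, for all $x$,
$$\min_ix^{\mathrm T}(\Phi\Sigma_i^0\Phi^{\mathrm T})^{-1}x=\min_jx^{\mathrm T}(\Sigma_j^d)^{-1}x.$$
Hence $\log(\nu_1/\nu_0)=O(1+|x|)$. Let $\nu_\tau$ be the probability density proportional to $\nu_0^{1-\tau}\nu_1^\tau$. Its derivative $\dot\nu_\tau$ has integral zero and is $O((1+|x|)\nu_\tau)$, uniformly in $\tau\in[0,1]$.

Let $\chi$ be a smooth probability density supported in $\mathbb B$. Writing $\hat\zeta=\zeta/|\zeta|$, define
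$$v_\tau(x)=\frac1{\nu_\tau(x)}\int\chi(x-\zeta)\,\hat\zeta\int_0^\infty\dot\nu_\tau(x+s\hat\zeta)\Big(1+\frac{s}{|\zeta|}\Big)^{n-1}ds\,d\zeta.$$
This field is smooth, because $|\zeta|^{1-n}$ is locally integrable and all derivatives of $\dot\nu_\tau$ decay rapidly.

For a fixed center $a=x-\zeta$, the factor multiplying $\chi(a)$ is a radial field about $a$. In polar coordinates, its divergence is $-\dot\nu_\tau$ plus a point mass at $a$ of weight $\int\dot\nu_\tau=0$. Averaging over $a$ gives
$$\dot\nu_\tau+\nabla\cdot(\nu_\tau v_\tau)=0.$$

For large $|x|$ and $|x-\zeta|\le1$, every component log-density decreases along the ray $x+s\hat\zeta$ at rate at least $\kappa|x|$, for some $\kappa>0$. Thus $\nu_\tau(x+s\hat\zeta)\le e^{-\kappa|x|s}\nu_\tau(x)$. The inner integral is consequently $O(\nu_\tau(x))$, so $v$ is bounded.

The time-one flow $\Psi$ of $v$ is therefore smooth, has bounded displacement, and sends $\nu_0$ to $\nu_1$. Take
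$$U(x_0)=\mathbf B_N^{\mathrm T}(\mathbf B_N\mathbf B_N^{\mathrm T})^{-1}\big(\Psi(\Phi x_0)-\Phi x_0\big).\qquad∎$$

### C. Checking the Envelope Condition

**Proposition 3.** *Consider rational data with $\Phi$ invertible and positive definite covariances. Condition (16) is decidable in polynomial time for each fixed $K$. If $K$ is part of the input, deciding it is coNP-hard, even for $\Phi=I$ and covariances with eigenvalues in $[2/3,2]$.*

*Proof.* The ellipsoid of a covariance $\Sigma$ fails to be covered by those of $\Sigma_1,\dots,\Sigma_t$ exactly when some $x$ satisfies $x^{\mathrm T}Q_jx>0$ for all $j$, where $Q_j=\Sigma_j^{-1}-\Sigma^{-1}$. By scaling, this is equivalent to real solvability of the equations $x^{\mathrm T}Q_jx=1+y_j^2$. Solvability of a fixed number of quadratic equations is decidable in polynomial time [24]. Condition (16) consists of $K$ such covering conditions.

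For hardness, we reduce from MAX-CUT. Given a graph on $n$ vertices with Laplacian $\Lambda$ and an integer $k\ge1$, consider the homogeneous inequalities
$$x_l^2<\Big(1+\frac1{2k}\Big)\frac{|x|^2}{n}\quad(l=1,\dots,n),\qquad x^{\mathrm T}\Lambda x>(4k-2)\frac{|x|^2}{n}.$$
The sign vector of a cut of size at least $k$ solves them. If all cuts have size at most $k-1$, normalize $|x|^2=n$. The first $n$ inequalities and convexity then give $x^{\mathrm T}\Lambda x\le(1+\frac1{2k})(4k-4)<4k-2$, so there is no solution.

Write the inequalities as $x^{\mathrm T}Q_jx>0$, scaled so that each $Q_j$ has operator norm at most $1/2$. Let the desired covariances be $(I+Q_j)^{-1}$. Let the initial covariances be these matrices together with $I$. Then (16) holds exactly when there is no cut of size at least $k$. ∎

## VII. Examples

All examples use $x_1=x_0+u_0$ and $c=|u_0|$.

### A. Affine Laws Can Lose an Unbounded Factor

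Let $n=1$, $\rho_0=\frac12\mathcal N(0,1)+\frac12\mathcal N(0,4)$ and $\rho_d=\mathcal N(0,4)$. The policy of [1] must use $u_0=x_0$ or $u_0=-3x_0$ on the first component. As $\delta\to0$, it needs a level of at least $(1-o(1))\sqrt{2\log(1/\delta)}$. Both envelopes equal $[-2,2]$, so one finite level suffices for every $\delta$ under nonlinear control.

### B. A Cross-Shaped Target

Let $n=2$, with desired covariances $\operatorname{diag}(4,1)$ and $\operatorname{diag}(1,4)$. Let the initial mixture have these two covariances and a third one, $aI$. The boundary of the cross $\mathcal E_d$ is closest to the origin on the diagonals, at squared distance $8/5$. Exact steering with bounded inputs is therefore possible if and only if $a\le8/5$, for any means and any positive weights. When $1<a\le8/5$, the third ellipsoid is covered by the two desired ones together but by neither alone.

### C. Both Terms of the Margin Are Necessary

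Take $\delta=1/2$. For $\rho_0=\mathcal N(0,I)$ and $\rho_d=\mathcal N(0,4I)$, concentration of the Euclidean norm gives $R^\star\ge\sqrt n-C$. Here $b\le\sqrt n$, while (15) gives $\widehat R\le C$. So the dependence on $b$ in Theorem 2 is of the right order.

Next let $n=r$ and $\rho_d=\mathcal N(0,I)$. Let $\rho_0$ be the uniform mixture of $r$ components with covariance $I$ and orthogonal means of squared norm $\frac12\log r$. The $\chi^2$ divergence of $\rho_0$ from $\rho_d$ is $(\sqrt r-1)/r$, so $R^\star=0$ for large $r$ by maximal coupling. The test consisting of balls of radius $2$ gives $\widehat R\ge\sqrt{\frac12\log r}-4$. Here $b=0$ and $\sigma=1$, so a margin of order $\sigma\sqrt{\log K}$ is also necessary.

## VIII. Conclusion

For controllable noise-free linear systems, we determined the optimal level of a hard or chance constraint in exact GMM steering, up to a margin that is uniform in the risk. The result covers Lipschitz constraints, and for convex ones the margin has no dimensional factor. The union of the covariance ellipsoids decides whether some finite input bound permits exact steering. When none does, the Hausdorff distance between the two unions gives the exact exponent of the terminal error as the bound grows.

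We have not optimized the absolute constants. Two questions remain open here: whether the margin of Theorem 2 can be attained by an efficient policy for a fixed number of components, and what replaces (16) for underactuated systems with process noise.
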